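\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathbb B}
\newcommand{\oR}{\overline{\mathbb R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
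\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\large\bf Dense Strong Duality without Interiority: Subdifferentiation and Near Convexity of Optimal Value Functions in Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
{\bf Abstract.} This paper determines what remains of convex and nearly convex duality in Banach spaces when interiority conditions are dropped. We prove that a proper optimal value function of a closed convex program is subdifferentiable on a dense subset of its domain whenever the affine hull of this domain is closed. The function need not be lower semicontinuous, and its domain may have empty intrinsic core. The condition is exact: every other domain carries a closed convex program that has a Lagrange multiplier at no parameter. Under the same condition, the parameters with strong duality form a virtually convex set in the sense of Rockafellar and, in separable spaces, those with zero duality gap form a nearly convex set in the sense of Minty. We also show that every feasible convex program with inequality constraints in a Banach lattice, such as $L^p$, satisfies strong Lagrangian duality after an arbitrarily small relaxation of the right-hand side. This requires no continuity, compactness, or Slater assumption. For nonconvex programs, such a relaxation yields calmness and exact penalization.\\[1ex]
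{\bf Keywords.} Optimal value functions, nearly convex and virtually convex sets, Br\o ndsted--Rockafellar theorem, Banach lattices, calmness, Fenchel and Lagrangian duality\\[1ex]
{\bf 2020 Mathematics Subject Classification.} 49N15, 49J52, 46N10, 46B42, 90C31}

\section{Introduction}\label{sec:intro}

The existence of Lagrange multipliers and the absence of a duality gap are both properties of the way in which an optimal value reacts to perturbations. This point of view underlies duality theory in infinite dimensions; see, e.g., the books \cite{BS,MN,Rock74,Zal}. Its basic object is the \emph{optimal value function}
\begin{equation}\label{mu}
\mu(x):=\inf\big\{\phi(x,y)\;\big|\;y\in F(x)\big\},\quad x\in X,
\end{equation}
generated by a cost $\phi\colon X\times Y\to\oR:=[-\infty,\infty]$ and a constraint mapping $F\colon X\rightrightarrows Y$. The dual problem at the parameter $x$ is to maximize $\la x^*,x\ra-\mu^*(x^*)$ over $x^*\in X^*$. Consider the sets
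\begin{equation}\label{ZS}
Z(\mu):=\big\{x\;\big|\;\mu(x)=\mu^{**}(x)\in\R\big\}\quad\text{and}\quad S(\mu):=\big\{x\;\big|\;\partial\mu(x)\ne\emptyset\big\}.
\end{equation}
The first one collects the parameters with finite value and \emph{zero duality gap}. The second one collects those with \emph{strong duality}, where in addition the dual problem has a solution, called a Lagrange multiplier.

There are two classical ways to find points of $S(\mu)$. The first is interiority. For closed convex data in Banach spaces, the results of Rockafellar \cite{Rock74}, Robinson \cite{Rob}, and Attouch and Brezis \cite{AB} give $x\in S(\mu)$ if $\mu(x)$ is finite and $\R_+(\dom\mu-x)$ is a closed subspace; see \cite[Theorem~2.7.1]{Zal}. The latter condition consists of two requirements:
\begin{equation}\label{AB}
\aff(\dom\mu)\text{ is closed},\qquad x\text{ belongs to the intrinsic core of }\dom\mu.
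\end{equation}
Long, Mordukhovich, Nam, and White \cite{LMNW} carried the interiority approach over to \emph{nearly convex} data. Near convexity comes from Minty's work \cite{Minty} on monotone operators in finite dimensions, where its calculus is now well developed \cite{NTY,TY}; in infinite dimensions, Rockafellar \cite{Rock70} replaced it by \emph{virtual convexity}. The main results of \cite{LMNW} on near convexity and conjugates of $\mu$ assume that the interiors of $\epi\phi$ and $(\gph F)\times\R$ intersect, and its Lagrangian theory concerns finitely many constraints under the Slater condition. For pointwise inequality constraints in $L^p$, $p<\infty$, however, the intrinsic core of $\dom\mu$ is often empty. Then \eqref{AB} fails at \emph{every} parameter. The quasi-relative interior of Borwein and Lewis \cite{BL} is not a sufficient substitute when $X$ is infinite-dimensional \cite{GT}.

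The second way is the Br\o ndsted--Rockafellar theorem \cite{BR}, which gives a dense set of points of subdifferentiability for a lower semicontinuous convex function. But lower semicontinuity of $\mu$ is the zero gap property itself, and without compactness it can fail completely. Examining a claim of \cite{GOZ}, Z\u alinescu \cite{Zal23} constructed a conic linear program in Hilbert spaces whose proper value function is lower semicontinuous at no point of its domain. Closedness conditions such as those in \cite{FLN,KKM} describe when duality holds for given data, but do not tell whether any parameter qualifies.

The main result of this paper is that \emph{the first requirement in \eqref{AB} alone is necessary and sufficient for strong duality on a dense set}. More precisely, we prove the following.

{\bf(1)} If $\mu$ is a proper optimal value function of a closed convex program and $\aff(\dom\mu)$ is closed, then $S(\mu)$ is dense in $\dom\mu$. If this affine hull is not closed, then some closed convex program with the same domain has $S(\mu)=\emptyset$ (Theorem~\ref{thm:main}). Multipliers that are continuous in a natural finer norm always exist on a dense set (Theorem~\ref{thm:intrinsic}). We also characterize the domains that force $Z(\mu)$ to be dense (Theorem~\ref{thm:gap}).

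{\bf(2)} When the affine hull is closed, $S(\mu)$ is virtually convex, and $Z(\mu)$ is nearly convex if $X$ is separable. This holds for a class of nearly convex functions that contains the proper int-nearly convex functions of \cite{LMNW} on Banach spaces (Theorem~\ref{thm:dense}). The set $S(\mu)$ need not be nearly convex (Example~\ref{ex:notnc}).

{\bf(3)} For inequality constraints with respect to a closed generating cone, the decision space needs no topology. An arbitrarily small relaxation of the right-hand side produces exact penalization for any cost bounded from below, and strong Lagrangian duality for convex data (Theorems~\ref{thm:calm} and~\ref{thm:lagr}).

Only the parameter is perturbed in these statements; the cost is kept fixed. To the best of our knowledge, they were previously available only under interiority or lower semicontinuity. The closest earlier results for (3) are the extended Namioka--Klee theorem \cite{BF,RS}, which gives subgradients of monotone convex functions at interior points of their domains, and Clarke's theorem \cite{Clarke} that finitely many inequality constraints are calm for almost every right-hand side. Almost everywhere regularity of monotone functions persists in separable spaces for cones with interior \cite{BBL} and may fail for other cones \cite{BG}. Example~\ref{ex:small} shows that ``dense'' cannot be replaced by ``residual'' or ``almost every'' in our results.

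The proofs rest on two ideas. In a Banach lattice, Ekeland's iteration \cite{Ek} for a decreasing function can be run along an increasing sequence, and then monotonicity does the work of lower semicontinuity. The iteration itself is the familiar one from ordering principles \cite{BB,Tur}. The second idea is that every convex function under consideration becomes decreasing after homogenization and lifting to a lattice $\ell_1(D)$. Here we use convex series in the spirit of Jameson \cite{Jam}.

The paper is organized as follows. Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:lattice} treats decreasing functions on Banach lattices, and Section~\ref{sec:subdiff} transfers the results to nearly convex functions on Banach spaces. Section~\ref{sec:ovf} contains the characterizations for closed convex programs. Sections~\ref{sec:fenchel} and~\ref{sec:lagr} are devoted to Fenchel and Lagrangian duality, respectively, and Section~\ref{sec:concl} to concluding remarks.

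All spaces are real {\em Banach} spaces unless something else is specified, and $\B$ denotes the closed unit ball.

\section{Basic Notions and Preliminaries}\label{sec:prel}

We use the standard notation of convex analysis from \cite{MN,Zal}. For $f\colon X\to\oR$, we write $\dom f:=\{x\mid f(x)<\infty\}$ and call $f$ \emph{proper} if $\dom f\neq\emptyset$ and $f>-\infty$. A function is convex if its epigraph is convex. The \emph{closed hull} $\bar f$ is defined by $\epi\bar f=\overline{\epi f}$. For any $f$, convex or not, put
\[
\partial f(x):=\big\{x^*\in X^*\;\big|\;f(u)\ge f(x)+\la x^*,u-x\ra\ \text{ for all }u\in X\big\}
\]
if $f(x)\in\R$, and $\partial f(x):=\emptyset$ otherwise. The sets $S(f)\subset Z(f)$ are defined as in \eqref{ZS}. The symbol $\conv_\Q A$ stands for the set of convex combinations of points of $A$ with rational coefficients, and $A$ is \emph{$\Q$-convex} if $A=\conv_\Q A$.

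First we recall the notions of generalized convexity from \cite{LMNW,Minty,Rock70}.

\begin{definition}\label{def:nc} Let $\Om\subset X$.

{\bf(i)} $\Om$ is \emph{nearly convex} if $C\subset\Om\subset\overline C$ for some convex set $C$, and \emph{int-nearly convex} if $C$ can be chosen with nonempty interior. A function has one of these properties if its epigraph does.

{\bf(ii)} $\Om$ is \emph{virtually convex} if for each relatively compact set $P\subset\conv\Om$ and each $\ve>0$, there is a continuous mapping $R\colon P\to\Om$ with $\|R(x)-x\|\le\ve$ on $P$.
\end{definition}

A function $f$ is nearly convex if and only if
\begin{equation}\label{core}
\bar g\le f\le g\quad\text{for some convex function }g.
\end{equation}
Indeed, take $g(x):=\inf\{r\mid(x,r)\in C\}$ in one direction and $C:=\epi g$ in the other. The following notions will replace interiority.

\begin{definition}\label{def:gen}
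{\bf(i)} A nonempty bounded set $D\subset X$ is \emph{$\sigma$-convex} if $\sum_{n=1}^\infty t_nd_n\in D$ whenever $d_n\in D$, $t_n\ge0$, and $\sum_{n=1}^\infty t_n=1$.

{\bf(ii)} A \emph{generator} of a convex function $g\colon X\to\oR$ is a $\sigma$-convex set $D$ such that $\sup_Dg<\infty$ and $\dom g\subset\aff D$. Note that then $\aff D=\aff(\dom g)$.

{\bf(iii)} A function $f$ is \emph{aff-nearly convex} if \eqref{core} holds with a function $g$ that has a generator whose affine hull is closed.
\end{definition}

\begin{remark}\label{rem:gen}
Nonempty bounded closed convex sets are $\sigma$-convex. So are images of $\sigma$-convex sets under bounded linear operators, as well as algebraic differences of two $\sigma$-convex sets. Every int-nearly convex function is aff-nearly convex, with a closed ball as a generator. In finite dimensions, every proper nearly convex function is aff-nearly convex, with a simplex as a generator.
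\end{remark}

A function $f$ is \emph{calm} at $x$ with constant $\rho\ge0$ if $f(x)\in\R$ and $f(u)\ge f(x)-\rho\|u-x\|$ for all $u$ near $x$. We will repeatedly use the following standard description of the sets \eqref{ZS}.

\begin{lemma}\label{lem:basic}
Suppose that $\bar f$ is convex and $f(x)\in\R$. Then:

{\bf(i)} $x\in Z(f)$ if and only if $f$ is lower semicontinuous at $x$.

{\bf(ii)} $x\in S(f)$ if and only if $f$ is calm at $x$. Calmness with constant $\rho$ yields a subgradient of norm at most $\rho$.
\end{lemma}
\begin{proof}
We always have $f^{**}\le\bar f\le f$. If the closed convex function $\bar f$ is finite at some point, then it is proper and equals $f^{**}$ by the Fenchel--Moreau theorem. This gives (i). If $f$ is calm at $x$, then $\bar f(u)\ge f(x)-\rho\|u-x\|$ near $x$. Hence $\bar f(x)=f(x)$, and $x$ is a local, thus global, minimizer of the proper convex function $\bar f+\rho\|\cdot-x\|$. The Moreau--Rockafellar sum rule provides $x^*\in\partial\bar f(x)\subset\partial f(x)$ with $\|x^*\|\le\rho$. The other implication in (ii) is obvious.
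\end{proof}

\section{Tools of Monotone Variational Analysis in Banach Lattices}\label{sec:lattice}

In this section, $L$ is a Banach lattice. A function $f\colon L\to\oR$ is \emph{decreasing} if $f(u)\le f(x)$ whenever $u\ge x$. No semicontinuity is assumed. We begin with a variational principle obtained by the method of \cite{BB,Ek,Tur}.

\begin{lemma}\label{lem:ekeland}
Let $f\colon L\to\oR$ be decreasing and bounded from below, let $a\in\dom f$, and let $\rho>0$. Then there exists $b\ge a$ such that $\rho\|b-a\|\le f(a)-f(b)$ and
\[
f(x)\ge f(b)-\rho\|(x-b)^+\|\quad\text{for all }x\in L.
\]
\end{lemma}
\begin{proof}
For $x\ge a$, put $M(x):=\{w\ge x\mid f(w)+\rho\|w-x\|\le f(x)\}$. Then $x\in M(x)$, and $M(w)\subset M(x)$ for $w\in M(x)$. Starting with $x_0:=a$, choose $x_{n+1}\in M(x_n)$ so that $f(x_{n+1})\le\inf_{M(x_n)}f+2^{-n}$. Since $\rho\sum_n\|x_{n+1}-x_n\|\le f(a)-\inf f$, the increasing sequence $\{x_n\}$ converges to some $b$, and $b\ge x_n$ for all $n$. For $m\ge n$, the monotonicity of $f$ gives us
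\[
f(b)+\rho\|x_m-x_n\|\le f(x_m)+\rho\|x_m-x_n\|\le f(x_n).
\]
Thus $b\in M(x_n)$ for all $n$, and the case $n=0$ is the first claimed estimate. If $w\in M(b)$, then $f(w)\ge f(x_{n+1})-2^{-n}\ge f(b)-2^{-n}$ for all $n$, which forces $w=b$. Therefore $f(w)\ge f(b)-\rho\|w-b\|$ for every $w\ge b$. Given $x\in L$, apply this to $w:=x\vee b=b+(x-b)^+$ and use $f(x)\ge f(w)$.
\end{proof}

Monotonicity also allows us to treat countably many functions at the same point.

\begin{theorem}\label{thm:simul}
Let $f_j\colon L\to\oR$, $j=1,2,\ldots$, be decreasing functions. For any $a\in L$ and $\ve>0$, there exists $b\ge a$ with $\|b-a\|\le\ve$ such that every $f_j$ is lower semicontinuous at $b$, and is calm at $b$ if $f_j(b)\in\R$.
\end{theorem}
\begin{proof}
Put $h_j:=\arctan f_j$, where $\arctan(\pm\infty):=\pm\pi/2$, and apply Lemma~\ref{lem:ekeland} to $h:=\sum_j2^{-j}h_j$ with $\rho:=\pi/\ve$. The resulting point $b\ge a$ satisfies $\|b-a\|\le\ve$ and
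\[
\sum_j2^{-j}\big(h_j(b)-h_j(x\vee b)\big)\le\rho\|x-b\|\quad\text{for all }x\in L.
\]
All the terms of this series are nonnegative. Hence
\[
h_j(x)\ge h_j(x\vee b)\ge h_j(b)-2^j\rho\|x-b\|\quad\text{for all }x\in L\text{ and all }j.
\]
Both conclusions follow, since $\arctan$ is an increasing homeomorphism of $\oR$ onto $[-\pi/2,\pi/2]$ whose inverse is locally Lipschitz continuous on the open interval.
\end{proof}

The next lemma uses the domination argument of the Namioka--Klee theorem; cf.\ \cite{BF,RS}.

\begin{lemma}\label{lem:proper}
If $f\colon L\to\oR$ is proper and decreasing, then so is $\bar f$.
\end{lemma}
\begin{proof}
The set $\epi f$ is mapped into itself by translations by $(k,0)$ with $k\ge0$, and hence so is its closure. Thus $\bar f$ is decreasing. If $\bar f(x)=-\infty$, choose $x_n$ with $\|x_n-x\|\le2^{-n}$ and $f(x_n)\le-n$. The point $x+\sum_n|x_n-x|$ dominates all $x_n$, so $f$ equals $-\infty$ there, a contradiction.
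\end{proof}

Now we bring in convexity and construct a direction that plays the role of a Slater direction for a prescribed countable set of points.

\begin{proposition}\label{prop:direction}
Let $f\colon L\to\oR$ be proper and decreasing with $\bar f$ convex, and let $A\subset\dom f$ be nonempty and at most countable. Then there exists $z\ge0$ such that
\[
\conv A+(0,\infty)z\subset Z(f)\quad\text{and}\quad\conv_\Q A+\big(\Q\cap(0,\infty)\big)z\subset S(f).
\]
\end{proposition}
\begin{proof}
Write $A=\{a_i\}$ and choose $c_i>0$ so that $e:=\sum_ic_i|a_i|$ converges. Apply Theorem~\ref{thm:simul} at the point $e$ to the countably many decreasing functions $x\mapsto f(w+rx)$, where $w\in\conv_\Q A$ and $r\in\Q\cap(0,\infty)$. We get $z\ge e$ such that $f$ is lower semicontinuous at each $w+rz$, and is calm there if it is finite there. Since
\[
f(w+rz)=\bar f(w+rz)\le\bar f(w)<\infty,
\]
Lemma~\ref{lem:basic}(ii) verifies the second inclusion.

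Take now $v\in\conv A$ and $0<t'<t$, and pick a rational $r\in(t',t)$. Since $\sum_ic_i|a_i|\le z$, approximating the coefficients of $v$ gives us $w\in\conv_\Q A$ with $|w-v|\le\min\{r-t',t-r\}z$. Then $v+t'z\le w+rz\le v+tz$, and hence
\[
f(v+tz)\le f(w+rz)=\bar f(w+rz)\le\bar f(v+t'z).
\]
By Lemma~\ref{lem:proper}, the convex function $t'\mapsto\bar f(v+t'z)$ is finite on $[0,\infty)$, so it is continuous at $t$. Letting $t'\uparrow t$ yields $f(v+tz)=\bar f(v+tz)\in\R$, and Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

The last result of this section shows that points of subdifferentiability can be selected continuously. For lower semicontinuous convex functions, parametric variational principles were used for a similar purpose by Vesel\'y \cite{Ves}.

\begin{proposition}\label{prop:selection}
Let $f$ be as in Proposition~{\rm\ref{prop:direction}}, let $P$ be the convex hull of a nonempty finite subset of $\dom f$, and let $\ve>0$. Then there exists a continuous mapping $R\colon P\to S(f)$ with $R(x)\ge x$ and $\|R(x)-x\|\le\ve$ for all $x\in P$.
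\end{proposition}
\begin{proof}
By Lemma~\ref{lem:proper}, there are $p\in L^*$ and $c\in\R$ with $\bar f\ge\la p,\cdot\ra+c$. For $\rho>\|p\|$, the function
\[
m_\rho(x):=\inf_{u\in L}\big\{f(u)+\rho\|u-x\|\big\}
\]
is finite and $\rho$-Lipschitz. It satisfies $m_\rho\le\bar f\le f$ and is nondecreasing in $\rho$.

We claim that for each continuous $G\colon P\to L$, each $\rho>\|p\|$, and each $\eta>0$, there is a continuous $G'\colon P\to L$ such that
\begin{equation}\label{step}
G'(x)\ge G(x)\quad\text{and}\quad f(G'(x))+\rho\|G'(x)-G(x)\|\le m_\rho(G(x))+\eta\quad\text{for all }x\in P.
\end{equation}
Indeed, by compactness there are finitely many $u_i\in\dom f$ such that the relatively open sets
\[
\big\{x\in P\;\big|\;f(u_i)+\rho\|u_i-G(x)\|<m_\rho(G(x))+\eta/2\big\}
\]
cover $P$. Take a subordinate partition of unity $\{\theta_i\}$ and put $u(x):=\sum_i\theta_i(x)u_i$. The convexity of $\bar f$ and of the norm gives us
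\[
\bar f(u(x))+\rho\|u(x)-G(x)\|\le m_\rho(G(x))+\eta/2.
\]
Proposition~\ref{prop:direction} with $A=\{u_i\}$ provides, after scaling, a vector $z\ge0$ such that $\rho\|z\|\le\eta/2$ and $f(u(x)+z)=\bar f(u(x)+z)\le\bar f(u(x))$ on $P$. Put $G'(x):=G(x)\vee(u(x)+z)$. Then $f(G'(x))\le\bar f(u(x))$ and $\|G'(x)-G(x)\|\le\|u(x)-G(x)\|+\|z\|$, which proves \eqref{step}.

Fix $\rho>\|p\|$ and put $\rho_n:=(2-2^{-n})\rho$. Let $R_0$ be the identity on $P$, and obtain $R_{n+1}$ from $R_n$ by \eqref{step} with the parameters $\rho_n$ and $4^{-n}$. For a fixed $x\in P$, write $x_n:=R_n(x)$ and $d_n:=\|x_{n+1}-x_n\|$. Since $m_{\rho_n}$ is $\rho_n$-Lipschitz, \eqref{step} implies that
\begin{equation}\label{almost}
f(x_{n+1})\le m_{\rho_n}(x_{n+1})+4^{-n},\quad n\ge0.
\end{equation}
For $n\ge1$, we use successively \eqref{step}, \eqref{almost}, and the definition of $m_{\rho_{n-1}}$ to get
\[
f(x_{n+1})+\rho_nd_n\le f(x_n)+4^{-n}\le m_{\rho_{n-1}}(x_n)+5\cdot4^{-n}\le f(x_{n+1})+\rho_{n-1}d_n+5\cdot4^{-n}.
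\]
As $\rho_n-\rho_{n-1}=2^{-n}\rho$, it follows that $d_n\le5\cdot2^{-n}/\rho$. For $n=0$, we have
\[
\la p,x\ra+c+(\rho-\|p\|)d_0\le f(x_1)+\rho d_0\le\bar f(x)+1.
\]
The convex function $\bar f-\la p,\cdot\ra$ is bounded from above on the polytope $P$. Hence $d_0\le M/(\rho-\|p\|)$ with $M$ independent of $x$ and $\rho$. Thus $R_n$ converges uniformly to a continuous mapping $R$, and $\|R(x)-x\|\le\ve$ on $P$ if $\rho$ is large enough.

Finally, $R(x)\ge x_n$ for all $n$, so \eqref{almost} gives us
\[
f(R(x))\le f(x_{n+1})\le m_{2\rho}(x_{n+1})+4^{-n}\longrightarrow m_{2\rho}(R(x)).
\]
Therefore $f$ is calm at $R(x)$ with constant $2\rho$, and $R(x)\in S(f)$ by Lemma~\ref{lem:basic}(ii).
\end{proof}

\section{Subdifferentiation of Nearly Convex Functions without Interiority}\label{sec:subdiff}

This section removes the lattice structure. A closed convex cone $K\subset X$ is \emph{generating} if $K-K=X$, and $f\colon X\to\oR$ is \emph{$K$-decreasing} if $f(x+k)\le f(x)$ for all $x\in X$ and $k\in K$. Given a $\sigma$-convex set $D\subset X$, consider the Banach lattice $L:=\ell_1(D)$ and the bounded linear operator $T\alpha:=\sum_{d\in D}\alpha(d)d$ from $L$ to $X$. We use them in two settings.

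{\bf(A)} $f$ is $K$-decreasing for a closed generating cone $K$, and $D:=K\cap\B$. Put $s(\alpha):=1$ for all $\alpha\in L$.

{\bf(B)} $f$ is convex, $D$ is a generator of $f$ with closed affine hull, and $f\le0$ on $D$. Put $s(\alpha):=\sum_{d\in D}\alpha(d)$.

In both settings, each $x\in\dom f$ can be written as $T\alpha$ with $s(\alpha)=1$; we call such $\alpha$ a \emph{lift} of $x$. Define
\begin{equation}\label{lift}
U:=\{\alpha\in L\mid s(\alpha)>0\},\qquad\Pi(\alpha):=\frac{T\alpha}{s(\alpha)},\qquad
\hat f(\alpha):=\begin{cases}s(\alpha)f(\Pi(\alpha))&\text{if }\alpha\in U,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
The mapping $\Pi\colon U\to X$ is continuous and takes segments onto segments.

\begin{lemma}\label{lem:lift}
In each of the settings {\rm(A)} and {\rm(B)}, the following hold:

{\bf(i)} $\hat f$ is decreasing on $L$. If $\bar f$ is convex, then so is the closed hull of $\hat f$.

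{\bf(ii)} If $\hat f$ is lower semicontinuous $($resp., calm$)$ at $\alpha\in U$, then $f$ is lower semicontinuous $($resp., calm$)$ at $\Pi(\alpha)$.
\end{lemma}
\begin{proof}
In setting (A), we have $\hat f=f\circ T$. The operator $T$ maps the positive cone of $L$ into $K$, so $\hat f$ is decreasing. Since $T$ is surjective, the open mapping theorem gives us $\kappa>0$ such that each $h\in X$ equals $T\beta$ with $\|\beta\|\le\kappa\|h\|$. This yields (ii) and shows that the closed hull of $\hat f$ is $\bar f\circ T$.

In setting (B), the convexity of $f$ implies that
\[
\epi\hat f=\big\{(\alpha,r)\in U\times\R\;\big|\;(T\alpha,r)\in s(\alpha)\epi f\big\}
\]
is closed under addition and multiplication by positive numbers. Thus $\hat f$ is convex. If $0\ne\beta\ge0$, then $\Pi(\beta)\in D$ by $\sigma$-convexity, and so $(\beta,0)\in\epi\hat f$. Adding this element to points of $\epi\hat f$ shows that $\hat f$ is decreasing. Next, $T$ maps $\ker s$ onto the closed subspace $X_0$ parallel to $\aff D$. Hence there is $\kappa>0$ such that each $h\in X_0$ equals $T\beta$ with $s(\beta)=0$ and $\|\beta\|\le\kappa\|h\|$. For such $h$ and $\beta$, we have
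\[
s(\alpha)f(\Pi(\alpha)+h)=\hat f\big(\alpha+s(\alpha)\beta\big).
\]
Since $\Pi(\alpha)\in\aff D$ and $f=\infty$ outside $\aff D$, assertion (ii) follows.
\end{proof}

The first consequence concerns countable families of convex, possibly improper, functions.

\begin{proposition}\label{prop:family}
Let $D$ be a common generator, with closed affine hull, of countably many convex functions $f_j\colon X\to\oR$. Then the points at which every $f_j$ either equals $-\infty$ or has a subgradient form a dense subset of $\bigcap_j\dom f_j$.
\end{proposition}
\begin{proof}
Subtracting constants, assume that each $f_j$ is in setting (B). Let $\alpha$ be a lift of a point $a\in\bigcap_j\dom f_j$. Theorem~\ref{thm:simul} gives us $\beta\ge\alpha$, arbitrarily close to $\alpha$, at which every $\hat f_j$ is either infinite or calm. The value $+\infty$ is excluded by $\hat f_j(\beta)\le\hat f_j(\alpha)=f_j(a)$. By Lemmas~\ref{lem:lift} and~\ref{lem:basic}, the point $\Pi(\beta)$ has the required property.
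\end{proof}

Now we are ready to prove a Br\o ndsted--Rockafellar theorem without lower semicontinuity, together with a description of the sets \eqref{ZS}.

\begin{theorem}\label{thm:dense}
Let $f\colon X\to\oR$ be proper. Suppose that either $f$ is aff-nearly convex, or $f$ is $K$-decreasing for a closed generating cone $K$ and $\bar f$ is convex. Then:

{\bf(i)} $\bar f=f^{**}$ is proper, and for each $x\in\dom\bar f$ there are $x_k\in S(f)$ with $x_k\to x$ and $f(x_k)\to\bar f(x)$. In particular, $S(f)$ is dense in $\dom f$.

{\bf(ii)} For each compact set $P\subset\overline{\dom f}$ and each $\ve>0$, there is a continuous mapping $R\colon P\to S(f)$ with $\|R(x)-x\|\le\ve$ on $P$. In particular, $S(f)$ is virtually convex.

{\bf(iii)} If $X$ is separable, then the function $f$ and the set $Z(f)$ are nearly convex, and $S(f)$ contains a dense $\Q$-convex subset.
\end{theorem}
\begin{proof}
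Let $f$ be aff-nearly convex, with $g$ taken from Definition~\ref{def:gen}(iii). Then $g$ is proper and $\bar g=\bar f$. Consequently, $f=g$ on $Z(g)$, $Z(g)\subset Z(f)$, $S(g)\subset S(f)$, and the domains of $f$ and $g$ have the same closure. It is thus enough to prove the theorem for $g$. After subtracting a constant, we may therefore assume that $f$ is in setting (A) or (B). Propositions~\ref{prop:direction} and~\ref{prop:selection} apply to $\hat f$, and Lemmas~\ref{lem:basic} and~\ref{lem:lift} tell us that
\[
\Pi(Z(\hat f))\subset Z(f)\quad\text{and}\quad\Pi(S(\hat f))\subset S(f).
\]

(i) Let $\alpha$ be a lift of $a\in\dom f$, and take $z$ from Proposition~\ref{prop:direction} for the set $\{\alpha\}$. The points $a_k:=\Pi(\alpha+z/k)$ belong to $S(f)$ and satisfy
\begin{equation}\label{approach}
a_k\to a,\qquad f(a_k)\le\frac{f(a)}{s(\alpha+z/k)}\to f(a).
\end{equation}
Hence $\epi f\cap(S(f)\times\R)$ is dense in $\epi f$, and so in $\epi\bar f$. Since $S(f)\ne\emptyset$, the function $\bar f$ is proper and equals $f^{**}$. Approximating $(x,\bar f(x))$ from this dense set gives us $x_k\in S(f)$ with $x_k\to x$ and $\limsup f(x_k)\le\bar f(x)\le\liminf f(x_k)$.

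(ii) Cover $P$ by finitely many open balls of radius $\ve/2$ with centers $a_i\in\dom f$. Let $\{\theta_i\}$ be a subordinate partition of unity, let $\alpha_i$ be lifts of $a_i$, and put $\alpha(x):=\sum_i\theta_i(x)\alpha_i$. Then $\Pi(\alpha(x))=\sum_i\theta_i(x)a_i$ is within $\ve/2$ of $x$. Proposition~\ref{prop:selection} gives us continuous mappings $\hat R\colon\conv\{\alpha_i\}\to S(\hat f)$ arbitrarily close to the identity. Since $\Pi$ is continuous on a neighborhood of this compact polytope, $R(x):=\Pi(\hat R(\alpha(x)))$ has the required properties for a suitable $\hat R$. Virtual convexity follows because $\overline{\dom f}$ is a closed convex set containing $S(f)$.

(iii) Let $A$ be the projection onto $X$ of a countable dense subset of $\epi f$. Form $\hat A$ by choosing one lift of each point of $A$, and take $z$ from Proposition~\ref{prop:direction} for $\hat A$. The set $C:=\Pi(\conv\hat A+(0,\infty)z)$ is a convex subset of $Z(f)$. The set $\epi f\cap(C\times\R)$ is convex because $f=f^{**}$ on $C$, and it is dense in $\epi f$ by \eqref{approach}. Thus $f$ is nearly convex, and $C\subset Z(f)\subset\dom f\subset\overline C$.

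In setting (A), the required $\Q$-convex set is the image of $\conv_\Q\hat A+(\Q\cap(0,\infty))z$ under $T$. In setting (B), the set $D$ is a common generator of the proper convex functions
\[
x\mapsto f((1-t)w+tx),\qquad w\in\conv_\Q A,\quad t\in\Q\cap(0,1).
\]
By Proposition~\ref{prop:family}, all of them have subgradients at some point $b$. The points $(1-t)w+tb$ form a $\Q$-convex subset of $S(f)$ whose closure contains $A$, and hence $\dom f$.
\end{proof}

\section{Dense Duality for Optimal Value Functions}\label{sec:ovf}

We call \eqref{mu} a \emph{closed convex program} if $Y$ is a Banach space, $\phi$ is proper, lower semicontinuous, and convex, and $\gph F$ is closed and convex. Then $\mu$ is convex, and $\dom\mu$ is the projection onto $X$ of the closed convex set
\[
G:=\epi\phi\cap\big((\gph F)\times\R\big).
\]
A nonempty set $\Om\subset X$ is a \emph{feasibility set} if $\Om=\dom H$ for a set-valued mapping $H$ with closed convex graph from $X$ to some Banach space. These are exactly the nonempty domains of optimal value functions of closed convex programs. The following lemma attaches a Banach space to each of them.

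\begin{lemma}\label{lem:E}
Consider a closed convex program with $\Om:=\dom\mu\ne\emptyset$, and put $E:=\spn(\Om-\Om)$. Then:

{\bf(i)} $\mu$ has a generator $D$.

{\bf(ii)} $E$ has a complete norm $\|\cdot\|_E$, unique up to equivalence, for which the inclusion $E\subset X$ is continuous. For each $x_0\in\Om$, the set $D-x_0$ is $\sigma$-convex in $E$.
\end{lemma}
\begin{proof}
(i) Pick $w_0\in G$, and let $D$ be the projection of $G\cap(w_0+\B)$ onto $X$. It is $\sigma$-convex by Remark~\ref{rem:gen}, and $\mu$ is bounded from above on it. Since $G$ is convex, it lies in the affine hull of $G\cap(w_0+\B)$. Hence $\Om\subset\aff D$.

(ii) The set $B:=D-D$ is symmetric, $\sigma$-convex, and absorbing in $E$. Its gauge is a norm $\|\cdot\|_E$ for which the inclusion is continuous. If $\sum_n\|h_n\|_E<\infty$, write $h_n=t_nb_n$ with $b_n\in B$, $t_n>0$, and $\sum_nt_n<\infty$. The series $\sum_nh_n$ converges in $X$, and $\sum_{n\ge m}h_n\in(\sum_{n\ge m}t_n)B$ for all $m$. Thus the series converges in $E$, which proves completeness. Uniqueness follows from the closed graph theorem. Finally, $D-x_0$ is bounded in $E$, so its convex series converge in $E$ to the same sums as in $X$.
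\end{proof}

We call $E$ the \emph{intrinsic space} of $\Om$. An \emph{intrinsic multiplier} at $x\in\Om$ is a functional $\ell\in E^*$ such that $\mu(u)\ge\mu(x)+\ell(u-x)$ for all $u\in\Om$. Such multipliers exist without any qualification condition.

\begin{theorem}\label{thm:intrinsic}
For every closed convex program with proper optimal value function, the parameters that admit an intrinsic multiplier are dense in $\dom\mu$ with respect to $\|\cdot\|_E$. Moreover, for $x_0\in\dom\mu$, all the conclusions of Theorem~{\rm\ref{thm:dense}} hold for the function $\nu(e):=\mu(x_0+e)$ on the space $E$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:E}, the proper convex function $\nu$ has the generator $D-x_0$, whose affine hull is $E$. Thus Theorem~\ref{thm:dense} applies.
\end{proof}

To prove converse results, we need a family of test programs. It is built on the classical example $\exp(-\sqrt{tr})$ of a duality gap from \cite[Section~30]{RockCA}.

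\begin{lemma}\label{lem:test}
Let $\Om$ be a feasibility set with intrinsic space $E$, let $c\in\Om$, and let $\ell\in E^*$. Put $Q:=\{(1-t)u+tc\mid u\in\Om,\ 0<t\le1\}$. Then
\begin{equation}\label{test}
\mu(x):=\begin{cases}\exp\ell(x-c)&\text{if }x\in Q,\\ 1+\exp\ell(x-c)&\text{if }x\in\Om\setminus Q,\\ \infty&\text{if }x\notin\Om\end{cases}
\end{equation}
is the optimal value function of a closed convex program, and $Z(\mu)\subset Q$. Moreover, for each $x\in Q$ there exists $\tau>0$ with
\begin{equation}\label{copy}
x+\tau(\Om-c)\subset Q.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Om=\dom H$ with $H\colon X\rightrightarrows Y$. After translations, assume that $c=0$ and $0\in H(0)$, so that $\Om\subset E$. Take the decision variables $(y,e,t,r)\in Y\times E\times\R^2$, the constraints
\[
e=x,\qquad0\le t\le1/2,\qquad r\ge0,\qquad(x,y)\in(1-t)\gph H,
\]
and the cost $\exp\ell(e)+\exp(-\sqrt{tr})$, extended by $\infty$ when $t<0$ or $r<0$. This is a closed convex program. It is feasible exactly for $x\in\Om$, and then $t=0$ is admissible. Since the sets $(1-t)\Om$ decrease as $t$ grows, some $t>0$ is admissible exactly for $x\in Q$. The infimum of $\exp(-\sqrt{tr})$ over $r\ge0$ is $0$ for $t>0$ and $1$ for $t=0$. This verifies \eqref{test}.

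If $x\in\Om\setminus Q$, then $\mu((1-t)x+tc)\to\mu(x)-1$ as $t\downarrow0$, so $x\notin Z(\mu)$. If $x=(1-t)u+tc\in Q$ and $c'\in\Om$, then $x+\frac t2(c'-c)=(1-t)u+\frac t2c'+\frac t2c\in Q$, which gives \eqref{copy}.
\end{proof}

Here is the main result of the paper.

\begin{theorem}\label{thm:main}
For a feasibility set $\Om\subset X$, the following assertions are equivalent:

{\bf(i)} The affine hull of $\Om$ is closed.

{\bf(ii)} Every proper optimal value function $\mu$ of a closed convex program with $\dom\mu=\Om$ satisfies all the conclusions of Theorem~{\rm\ref{thm:dense}}. In particular, strong duality holds on a virtually convex dense subset of $\Om$.

{\bf(iii)} Every such function satisfies $S(\mu)\ne\emptyset$.
\end{theorem}
\begin{proof}
Implication (i)$\Longrightarrow$(ii) follows from Lemma~\ref{lem:E}(i) and Theorem~\ref{thm:dense}, and (ii)$\Longrightarrow$(iii) is obvious.

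Suppose that (i) fails. Then $E$ is not closed in $X$, so the two norms are not equivalent on $E$. Choose $h_k\in E$ with $\|h_k\|\le1$ and $\|h_k\|_E\to\infty$. The uniform boundedness principle gives us $\ell\in E^*$ with $\sup_k|\ell(h_k)|=\infty$. Let $D\subset\Om$ be the generator provided by Lemma~\ref{lem:E} for any closed convex program with domain $\Om$. Each $h_k$ is a multiple of $a_k-b_k$ with some $a_k,b_k\in D$. Put
\[
c:=\sum_{k=1}^\infty2^{-k-1}(a_k+b_k)\in D.
\]
By $\sigma$-convexity, $c+\theta(a_k-b_k)\in D$ whenever $|\theta|\le2^{-k-1}$.

Consider the function \eqref{test} with these $c$ and $\ell$, and suppose that $x^*\in\partial\mu(x)$ for some $x$. Then $x\in Q$. By \eqref{copy}, for each $k$ and all small $|\theta|$ we have $x+\theta h_k\in Q$, and thus $\mu(x+\theta h_k)=\mu(x)\exp(\theta\ell(h_k))$. Differentiation at $\theta=0$ yields
\[
\la x^*,h_k\ra=\mu(x)\ell(h_k)\quad\text{for all }k.
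\]
The left-hand side is bounded in $k$. The right-hand side is not, since $\mu(x)>0$. Hence $S(\mu)=\emptyset$, and (iii) fails.
\end{proof}

The zero gap property has a characterization of the same kind, with a weaker condition on the domain.

\begin{theorem}\label{thm:gap}
Let $\Om\subset X$ be a feasibility set with intrinsic space $E$, and let $x_0\in\Om$. The following assertions are equivalent:

{\bf(i)} For every $\ell\in E^*$, the function $x\mapsto\ell(x-x_0)$ is continuous on $\Om$ in the norm of $X$.

{\bf(ii)} For every proper optimal value function $\mu$ of a closed convex program with $\dom\mu=\Om$, the set $Z(\mu)$ is dense in $\Om$.

{\bf(iii)} Every such function satisfies $Z(\mu)\ne\emptyset$.
\end{theorem}
\begin{proof}
Under (i), an intrinsic multiplier at $x$ gives a minorant of $\mu$ on $\Om$ that is continuous in the norm of $X$ and exact at $x$. Hence $\mu$ is lower semicontinuous at $x$, and (ii) follows from Theorem~\ref{thm:intrinsic} and Lemma~\ref{lem:basic}(i). Clearly, (ii) implies (iii).

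Suppose that (i) fails for some $\ell$ at a point $c\in\Om$. Changing the sign of $\ell$ if necessary, we find $\gamma>0$ and $c_k\in\Om$ with $c_k\to c$ and $\ell(c_k-c)\le-\gamma$. Consider the function \eqref{test}. For $x\in Q$ and $\tau$ from \eqref{copy}, we have $\mu(x+\tau(c_k-c))\le e^{-\tau\gamma}\mu(x)$. Thus $\mu$ is not lower semicontinuous at $x$. Since $Z(\mu)\subset Q$, we get $Z(\mu)=\emptyset$.
\end{proof}

\begin{remark}
{\bf(i)} The two characterizations are different. Let $\Om$ be the image of the closed unit ball of $\ell_2$ under an injective compact operator. Then $E$ is isomorphic to $\ell_2$, and sequences that converge in $\Om$ in the norm of $X$ converge weakly in $E$. Hence Theorem~\ref{thm:gap}(i) holds, although $\aff\Om$ is not closed.

{\bf(ii)} For the conic linear program of minimizing $\la c^*,y\ra$ subject to $y\in P$ and $Ay-x\in K$, with closed convex cones $P$ and $K$, condition (i) of Theorem~\ref{thm:main} says that $A(P-P)+K-K$ is closed. Strong duality is obtained in \cite[Proposition~2(iii)]{Zal22} under this assumption together with the intrinsic core condition on $x$. In Banach spaces, the former already gives it on a dense set.
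\end{remark}

\section{Fenchel Conjugates and Fenchel Duality under Small Shifts}\label{sec:fenchel}

We first state the counterpart of the Attouch--Brezis theorem without the intrinsic core.

\begin{corollary}\label{cor:fenchel}
Let $f\colon Y\to\oR$ and $g\colon X\to\oR$ be proper, lower semicontinuous, and convex, and let $A\colon Y\to X$ be a bounded linear operator. If the set $\Om:=\dom g-A(\dom f)$ has closed affine hull, then for all $x$ in a dense subset of $\Om$ we have
\[
\inf_{y\in Y}\big\{f(y)+g(Ay+x)\big\}=\max_{x^*\in X^*}\big\{\la x^*,x\ra-f^*(-A^*x^*)-g^*(x^*)\big\}.
\]
\end{corollary}
\begin{proof}
The left-hand side is the optimal value $\mu(x)$ of a closed convex program with $\dom\mu=\Om$ and $\mu^*(x^*)=f^*(-A^*x^*)+g^*(x^*)$. The equality holds if $\mu(x)=-\infty$ or $x\in S(\mu)$. Such points are dense in $\Om$ by Lemma~\ref{lem:E}(i) and Proposition~\ref{prop:family}.
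\end{proof}

Next we turn to nearly convex data. Following \cite{NSTY}, the \emph{Fenchel conjugate} $F^*$ of a set-valued mapping is the support function of its graph. Under an interiority condition, \cite[Theorems~4.4 and~5.3]{LMNW} show that $\mu$ is nearly convex and that $\mu^*(x^*)=(\phi^*\square F^*)(x^*,0)$, where $\square$ denotes infimal convolution. We recover these conclusions after a small shift of the constraints. For $w\in X\times Y$, define $F_w$ by $\gph F_w:=\gph F+w$, and let $\mu_w$ be the function \eqref{mu} generated by $\phi$ and $F_w$.

\begin{theorem}\label{thm:conj}
Let $\phi$ be proper. Suppose that there are a convex function $\phi_0$ and a convex set $G_0$ with
\[
\bar\phi_0\le\phi\le\phi_0,\qquad G_0\subset\gph F\subset\overline{G_0},
\]
such that $\phi_0$ and the indicator function of $G_0$ have generators and the set $W:=\dom\phi_0-G_0$ has closed affine hull. Let $\Lambda\subset X^*$ be nonempty and countable. Then for all $w$ in a dense subset of $W$, the following hold:

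{\bf(i)} For every $x^*\in\Lambda$, we have
\begin{equation}\label{conj}
\mu_w^*(x^*)=(\phi^*\square F_w^*)(x^*,0),
\end{equation}
and the infimum in the convolution is attained.

{\bf(ii)} If $\Lambda$ is norm dense in $X^*$ and the projection of $\dom\phi$ onto $X$ is bounded, then \eqref{conj} holds for every $x^*\in X^*$.

{\bf(iii)} If $X$ and $Y$ are separable, then $\mu_w$ is nearly convex.
\end{theorem}
\begin{proof}
Let $D_1$ and $D_2$ be the two generators. The set $D:=D_1-D_2$ is $\sigma$-convex with $\aff D=\aff W$. For $\xi=(x^*,0)$ with $x^*\in\Lambda$, put
\[
v_\xi(w):=\inf\big\{\phi_0(u)-\la\xi,u\ra\;\big|\;u\in G_0+w\big\}.
\]
In the separable case, take also a dense sequence $\{e_j\}$ in $X\times Y\times\R$ and put
\[
C_w:=\epi\phi_0\cap\big((G_0+w)\times\R\big),\qquad d_j(w):=\dist(e_j,C_w).
\]
All these functions are convex, have the domain $W$, and are bounded from above on $D$. By Proposition~\ref{prop:family}, for $w$ in a dense subset of $W$, each of them either equals $-\infty$ at $w$ or has a subgradient there. Fix such $w$.

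(i) For every $\eta\in X^*\times Y^*$, the definitions give us
\[
-v_\xi(w)\le\sup_{u\in\gph F_w}\big\{\la\xi,u\ra-\phi(u)\big\}=\mu_w^*(x^*)\le\phi^*(\xi+\eta)+F_w^*(-\eta).
\]
If $v_\xi(w)=-\infty$, all these terms equal $\infty$, and there is nothing more to prove. Otherwise, take $\eta\in\partial v_\xi(w)$. For any $u\in X\times Y$ and $u'\in G_0$, we have
\[
\phi_0(u)-\la\xi,u\ra\ge v_\xi(u-u')\ge v_\xi(w)+\la\eta,u-u'-w\ra,
\]
that is, $\la\xi+\eta,u\ra-\phi_0(u)+\la-\eta,u'+w\ra\le-v_\xi(w)$. Conjugates and support functions do not change under closure. Taking suprema over $u$ and $u'$ thus yields $\phi^*(\xi+\eta)+F_w^*(-\eta)\le-v_\xi(w)$, which proves (i).

(ii) Let $\|x\|\le M$ for all $(x,y)\in\dom\phi$. Each side of \eqref{conj} is a function $h>-\infty$ satisfying $h(x_1^*)\le h(x_2^*)+M\|x_1^*-x_2^*\|$. Hence it is either identically $\infty$ or Lipschitz continuous. The two sides agree on $\Lambda$, and so everywhere.

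(iii) Put $\Theta:=\epi\phi\cap((\gph F_w)\times\R)\supset C_w$ and pick $(u,r)\in\Theta$. Choose $(u_k,r_k)\in\epi\phi_0$ converging to $(u,r)$ and $u_k'\in G_0$ converging to $u-w$. Then $w_k:=u_k-u_k'\to w$ and $(u_k,r_k)\in C_{w_k}$. Each $d_j\ge0$ has a subgradient at $w$ and is thus lower semicontinuous there. Therefore $d_j(w)\le\|e_j-(u,r)\|$ for all $j$, which yields $(u,r)\in\overline{C_w}$. Let $\mathcal P$ be the projection onto $X\times\R$. The set $\mathcal P(\Theta)$ lies between the strict epigraph and the epigraph of $\mu_w$. Hence
\[
\mathcal P(C_w)\subset\epi\mu_w\subset\overline{\mathcal P(\Theta)}\subset\overline{\mathcal P(C_w)},
\]
and $\mu_w$ is nearly convex.
\end{proof}

\begin{remark}
By Remark~\ref{rem:gen} and Lemma~\ref{lem:E}(i), the generators in Theorem~\ref{thm:conj} exist whenever each of the sets $\epi\phi$ and $\gph F$ is nonempty and either closed and convex or int-nearly convex. The affine hull of $W$ is the whole space if one of these two sets is int-nearly convex, and also if $W$ contains a translate of a generating cone.
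\end{remark}

\section{Applications to Lagrangian Duality}\label{sec:lagr}

Let $K\subset X$ be a closed generating cone, for instance the positive cone of a Banach lattice. Write $u\le_Kx$ if $x-u\in K$, and let $K^+$ be the set of functionals in $X^*$ that are nonnegative on $K$. Given an \emph{arbitrary set} $Y$ and \emph{arbitrary mappings} $f\colon Y\to\R$ and $g\colon Y\to X$, consider the problem
\begin{equation}\label{P}
\text{minimize }\;f(y)\;\text{ subject to }\;g(y)\le_Kx,\quad y\in Y.
\end{equation}
Its optimal value function $\mu$ is $K$-decreasing. The first result needs no convexity. It is an infinite-dimensional counterpart of Clarke's theorem \cite{Clarke}; the passage from calmness to exact penalization and multipliers is standard \cite{Burke}.

\begin{theorem}\label{thm:calm}
There is a constant $\kappa$, depending only on $K$ and equal to $1$ for the positive cone of a Banach lattice, with the following property. Let $f$ be bounded from below, let \eqref{P} be feasible for $x=a$, let $\ve>0$, and put $\rho:=\kappa(\mu(a)-\inf_Yf)/\ve$. Then there exists $b\ge_Ka$ with $\|b-a\|\le\ve$ such that:

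{\bf(i)} $\mu(x)\ge\mu(b)-\rho\|x-b\|$ for all $x\in X$.

{\bf(ii)} $\mu(b)=\inf_{y\in Y}\big\{f(y)+\rho\dist(b-g(y),K)\big\}$.

{\bf(iii)} If $Y$ is a Banach space, $\bar y$ is a global solution to \eqref{P} for $x=b$, and $f,g$ are G\^ateaux differentiable at $\bar y$, then there exists $\lambda\in K^+$ with
\[
f'(\bar y)+\lambda\circ g'(\bar y)=0,\qquad\la\lambda,g(\bar y)-b\ra=0,\qquad\|\lambda\|\le\rho.
\]
\end{theorem}
\begin{proof}
(i) If $\rho=0$, take $b:=a$. Let $\rho>0$. In a Banach lattice, apply Lemma~\ref{lem:ekeland} to $\mu$. In general, take $T$ from setting (A) and $\kappa$ from the proof of Lemma~\ref{lem:lift}, and apply Lemma~\ref{lem:ekeland} to $\mu\circ T$ at a lift $\alpha$ of $a$ with the constant $\rho/\kappa$. We get $\beta\ge\alpha$ with $\|\beta-\alpha\|\le\ve$. Since $\|T\|\le1$, the point $b:=T\beta$ has the required properties.

(ii) For $y\in Y$ and $k\in K$, we have $f(y)\ge\mu(g(y)+k)\ge\mu(b)-\rho\|b-g(y)-k\|$. This proves the inequality ``$\le$''. The opposite one follows by restricting the infimum to feasible points.

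(iii) By (ii), $\bar y$ minimizes the penalized cost. Since the distance function is Lipschitz continuous, comparing directional derivatives shows that $h=0$ minimizes the continuous convex function
\[
h\mapsto\la f'(\bar y),h\ra+\rho\dist\big(b-g(\bar y)-g'(\bar y)h,K\big).
\]
The convex chain rule gives us a subgradient $-\lambda$ of $\rho\dist(\cdot,K)$ at $b-g(\bar y)\in K$ such that $f'(\bar y)+\lambda\circ g'(\bar y)=0$. This subgradient is normal to the cone $K$ at $b-g(\bar y)$ and has norm at most $\rho$, which yields the other conditions.
\end{proof}

For Lagrangian duality, we only need the following weak form of convexity:
\begin{equation}\label{closely}
\text{the closure of }\ \big\{(g(y)+k,f(y)+r)\;\big|\;y\in Y,\ k\in K,\ r\ge0\big\}\ \text{ is convex.}
\end{equation}
It holds if $Y$ is a convex subset of a vector space, $f$ is convex, and $g$ is $K$-convex. By Uhl's approximate Lyapunov theorem \cite{Uhl}, it also holds for nonconvex problems in which $f$ and $g$ are Bochner integral functionals on a decomposable set of functions over a finite atomless measure space.

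\begin{theorem}\label{thm:lagr}
Assume \eqref{closely}, and let \eqref{P} be feasible for $x=a$. Then for every $\ve>0$, there exists $b\ge_Ka$ with $\|b-a\|\le\ve$ such that
\begin{equation}\label{LD}
\inf\big\{f(y)\;\big|\;g(y)\le_Kb\big\}=\max_{\lambda\in K^+}\,\inf_{y\in Y}\big\{f(y)+\la\lambda,g(y)-b\ra\big\}.
\end{equation}
If $\mu$ is proper, then it satisfies all the conclusions of Theorem~{\rm\ref{thm:dense}}, and \eqref{LD} holds for every $b\in S(\mu)$.
\end{theorem}
\begin{proof}
The closure in \eqref{closely} is $\epi\bar\mu$, so $\bar\mu$ is convex. The inequality ``$\ge$'' in \eqref{LD} holds for every $b$. Hence \eqref{LD} is true if $\mu(b)=-\infty$. If $-\lambda\in\partial\mu(b)$, then $0\ge\mu(b+k)-\mu(b)\ge-\la\lambda,k\ra$ for $k\in K$, so $\lambda\in K^+$. Moreover,
\[
f(y)\ge\mu(g(y))\ge\mu(b)-\la\lambda,g(y)-b\ra\quad\text{for all }y\in Y,
\]
and \eqref{LD} is true in this case as well.

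Apply Theorem~\ref{thm:simul} to $\mu\circ T$ at a lift of $a$ in setting (A). By Lemma~\ref{lem:lift}, we obtain $b\ge_Ka$ with $\|b-a\|\le\ve$ at which $\mu$ is either infinite or calm. Since $\mu(b)\le\mu(a)<\infty$, Lemma~\ref{lem:basic}(ii) shows that one of the two cases above occurs. The remaining assertion follows from Theorem~\ref{thm:dense}.
\end{proof}

For $X=\R^m$ and $K=\R^m_+$, any strictly positive relaxation creates a Slater point, and \eqref{LD} is classical; cf.\ \cite[Corollary~8.3]{LMNW}. In $L^p$, no relaxation creates one. The following example shows that the relaxation then has to depend on the problem, and that neither a generic nor a random choice will do.

\begin{example}\label{ex:small}
Let $X:=L^p[0,1]$ with $1\le p<\infty$, and let $K$ be its positive cone. Given $0\ne c\in K$, minimize $\exp(-\sqrt{tr})$ over $t,r\ge0$ subject to $tc\le x$. The optimal value is $0$ on $Q:=\bigcup_n(c/n+K)$, is $1$ on $K\setminus Q$, and is $\infty$ elsewhere. Hence $Z(\mu)=S(\mu)=Q$. Each set $c/n+K$ is closed. It is nowhere dense in $K$, as one sees by making a function vanish on a small subset of $\{c>0\}$. Thus the duality gap equals $1$ on a residual subset of $\dom\mu=K$.

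Now let $\mathbb P$ be any Borel probability measure on $K$, and put $e:=\int x(1+\|x\|)^{-1}\,d\mathbb P(x)$. Since $L^p$ has no strong order unit, we can choose $c\in K$ that is not dominated by any multiple of $e$. If $\mathbb P(c/n+K)>0$ for some $n$, then $e\ge\gamma c$ with some $\gamma>0$, a contradiction. For this $c$, the duality gap equals $1$ almost surely.
\end{example}

The next example shows that the distinction between $Z(f)$ and $S(f)$ in Theorem~\ref{thm:dense}(iii) is necessary, even in a separable Hilbert space.

\begin{example}\label{ex:notnc}
Let $X:=\R\times L^2[1,2]$ with the natural order. For $(s,x)\in X$, minimize $y$ over $(y,r)\in\R^2$ subject to $r\le s$ and $e^{-\tau r}-y\le x(\tau)$ for a.e.\ $\tau\in[1,2]$. This is a convex problem of type \eqref{P} with
\[
\mu(s,x)=\esssup_{\tau\in[1,2]}\big(e^{-\tau s}-x(\tau)\big).
\]
The function $\mu$ is proper and has dense domain, so $S(\mu)$ is dense in $X$.

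Let $(s^*,-\lambda)\in\partial\mu(s,x)$. Then $\lambda\ge0$ by monotonicity, and adding constants to $x$ shows that $\int\lambda=1$. The function $x'(\tau):=e^{-\tau s}-\mu(s,x)$ satisfies $x'\le x$ and $\mu(s,x')=\mu(s,x)$. Hence $\int\lambda(x-x')\le0$, so $x=x'$ a.e.\ on $\{\lambda>0\}$. Thus at every point of $S(\mu)$, the essential supremum is attained on a set of positive measure.

Suppose that $S(\mu)$ contains a segment $\{(s_\theta,x_\theta)\mid0\le\theta\le1\}$ with $s_0\ne s_1$. For some $\delta>0$, infinitely many $\theta$ with $s_\theta\ne0$ have attainment sets of measure at least $\delta$. Three of these sets, say for $\theta_1,\theta_2,\theta_3$, must intersect in a set $I$ of positive measure. Take numbers $\gamma_i$, not all zero, with $\sum_i\gamma_ix_{\theta_i}=0$. Then $\sum_i\gamma_i\exp(-\tau s_{\theta_i})$ is constant a.e.\ on $I$, and hence on $\R$ by analyticity. This contradicts the linear independence of exponentials. Therefore each convex subset of $S(\mu)$ lies in a hyperplane on which $s$ is constant, and $S(\mu)$ is not nearly convex.
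\end{example}

\begin{remark}
The parameter space cannot be a general locally convex space as in \cite{LMNW}, or even a Fr\'echet lattice. On $\R^\N$, the function $\mu(x):=\sum_n2^{-n}e^{-x_n}$ is proper, convex, decreasing, and lower semicontinuous. All the coordinates of a subgradient would be nonzero, while continuous linear functionals on $\R^\N$ are finitely supported. Hence $S(\mu)=\emptyset$. Examples of this kind go back to \cite{BR}.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

The two requirements in the qualification condition \eqref{AB} have separate roles. The closedness of the affine hull is exactly the property of the domain that guarantees the existence of multipliers, and it guarantees them on a virtually convex dense set. The intrinsic core serves to place a prescribed parameter in that set. Near convexity also remains meaningful without interior points: in separable spaces, it is a property of the set of parameters with zero duality gap.

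One question that we leave open concerns nonconvex problems. Theorem~\ref{thm:calm} gives calmness of $\mu$ on a dense set. We do not know whether, on an Asplund Banach lattice, every decreasing function that is bounded from below has Fr\'echet subgradients on a dense subset of its domain.

\end{document}
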